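\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\err}{\mathcal E}
\newcommand{\imp}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gain}{gain}

\title{\bf Error Feedback Forces Linearity: A Classification of\\ Server Optimizers in Compressed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Federated learning (FL) systems use error feedback (EF) to correct biased compression, and adaptive optimizers to update the global model. We determine which optimizers can be combined with EF, among all descent rules with Lipschitz fading memory. This class contains momentum SGD, clipping, Adam and Shampoo with moving averages. Under TopK, sign or low-rank compression there are only two cases. Either the rule stays within bounded distance of SGD with a constant preconditioner, and then it converges on non-convex problems with linear speedup. Or there is a smooth, strictly convex problem, with exact gradients and full participation, on which its loss tends to infinity at every learning rate. The second case includes the variants of Adam that provably converge under unbiased noise.

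\vspace{0.1in}
\noindent Random client sampling does not remove the obstruction. Under partial participation, stale error compensation makes a coordinate-wise rule that tolerates unbiased noise diverge if its effective learning rate depends on that noise. AMSGrad escapes because it never forgets, but it can lose the benefit of adaptivity. We give problems on which it needs $\mathcal O(\varepsilon^{-3})$ rounds without compression and $\Omega(\varepsilon^{-4})$ rounds with EF, even after retuning its learning rate and stabilizer. Finally, for rules with arbitrary memory and bounded updates, we find the sharp trade-off between reaction time and accuracy.

\vspace{0.1in}
\noindent In summary, a server optimizer cannot be nonlinear, forget its past and converge with error feedback all at once.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server and $n$ clients look for a stationary point of
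\[
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\R^d,
\]
where only client $i$ has access to the possibly non-convex loss $f_i$. Three features of such systems matter here.
\begin{itemize}
\item \textbf{Compressed messages:} Clients send sparse, quantized or low-rank versions of their updates.
\item \textbf{Heterogeneous data:} At a stationary point of $f$, the local gradients cancel but do not vanish. There is always something left to compress.
\item \textbf{Nonlinear server optimizers:} The server often passes the averaged message to an adaptive rule \citep{reddi21} such as Adam \citep{adam}.
\end{itemize}

\noindent\textbf{Error feedback (EF).} With EF, a client stores whatever the compressor dropped and adds it to its next update \citep{seide,stich18,karimireddy}. Every part of the gradient is thus delivered sooner or later. SGD depends only on the sum of the messages, so late delivery does little harm. Proofs express this through a \emph{virtual iterate}, which follows the uncompressed gradients and stays close to the true model.

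\vspace{0.1in}
\noindent\textbf{EF with an adaptive server.} \citet{tang} observed that this cancellation breaks down for Adam, and they froze its second moment after a warm-up. \citet{lili} proposed the Fed-EF framework with SGD or AMSGrad \citep{reddi18} at the server, and gave full-precision rates for both. However, their learning rate condition keeps the second moment of AMSGrad below a quarter of its stabilizer $\epsilon$, so the analyzed method is almost momentum SGD. These works leave open whether the difficulty lies in the proof technique, in Adam, or in adaptivity itself.

\vspace{0.1in}
\noindent\textbf{Our contributions.} We ask: \textit{(i) Which server optimizers converge with EF? (ii) Does random participation change the answer? (iii) What does it cost to make an adaptive optimizer converge?}
\begin{itemize}
\item We answer (i) for all descent rules with Lipschitz fading memory (Theorem~\ref{thm:main}). Such a rule converges with EF if and only if it is linear up to a bounded displacement. Hence the virtual-iterate argument is complete: when it does not apply, the method diverges on some convex problem. The counterexamples use the unmodified Fed-EF clients and ordinary compressors such as TopK, at any sparsity level.
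\item Under random partial participation, one client with a stale error suffices to bias coordinate-wise rules that adapt to the noise (Theorem~\ref{thm:pp}). This includes rules that converge under the same sampling without compression.
\item For AMSGrad, compression by a factor of two can cause an arbitrarily large slow-down that persists as $T\to\infty$ (Theorem~\ref{thm:ams}). For bounded rules that react to a small gradient within $H$ rounds, the best error floor when $k$ of $d$ entries are sent has order $\min\{1,d/(kH)\}$ (Theorem~\ref{thm:react}).
\end{itemize}

\section{Background and Related Work}

\noindent\textbf{EF with a linear server.} The virtual-iterate analysis is due to \citet{stich18} and \citet{karimireddy}. \citet{lili} treated local steps and partial participation. Recent work gives tight bounds for distributed EF \citep{thomsen} and studies modified clients \citep{redie}. In both, the server takes a plain gradient step.

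\vspace{0.1in}
\noindent\textbf{Compression with nonlinear optimizers.} Server-side AMSGrad with EF was also analyzed by \citet{likarimi} and \citet{wang}. Other methods change the architecture. Some place the feedback after or around the nonlinear map \citep{qadam,parshakova}. Others use EF21 \citep{ef21}, in which the server maintains a gradient estimate \citep{gruntkowska}. \citet{smirnova} prove divergence of a particular method that applies EF21 to the output of Muon. We keep the standard EF and let the optimizer vary. To our knowledge, no necessary and sufficient condition on the optimizer was known.

\vspace{0.1in}
\noindent\textbf{Non-convergence of Adam.} \citet{reddi18} defeated Adam with periodic gradients and with skewed noise. Under unbiased noise there is a remedy: compute the preconditioner from earlier gradients only \citep{adashift,adopt}. We show that no nonlinear remedy with Lipschitz fading memory exists for EF.

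\vspace{0.1in}
\noindent\textbf{Borrowed tools.} Our notion of forgetting is a Lipschitz form of the fading memory of \citet{boyd}. The principle that an observable with zero mean on periodic orbits must telescope goes back to \citet{livsic}. It cannot be applied directly, because synchronized EF clients give us only a thin family of periodic sequences. We show that this family suffices, using functions of $\gcd(t,N)$ \citep{cohen}.

\section{Fed-EF with a General Server Optimizer}

\subsection{Compression Operators}

We write $\|\cdot\|$ for the Euclidean norm. The symbol $[\mathcal A]$ equals $1$ if the statement $\mathcal A$ holds and $0$ otherwise.

\begin{definition}[Contractive compressor]
A map $\cC:\R^d\to\R^d$ is contractive if there is $q<1$ with $\|\cC(x)-x\|\le q\|x\|$ for all $x$.
\end{definition}

There are three standard examples. \textbf{TopK} keeps the $k$ entries of largest magnitude, with ties broken by index. \textbf{Sign} splits the coordinates into groups and replaces each block $x_{\mathcal I}$ by $|\mathcal I|^{-1}\|x_{\mathcal I}\|_1\sign(x_{\mathcal I})$. \textbf{Rank-$r$} keeps the $r$ leading terms of the singular value decomposition of a matrix, with a scale-invariant choice at ties. Our main lower bound uses only that each of them can be made to choose the larger of two components.

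\begin{definition}[Selective compressor]\label{def:sel}
A contractive $\cC$ is selective if $\cC(\alpha x)=\alpha\cC(x)$ for all $\alpha\in\R$ and $x\in\R^d$, and $\R^d$ has a basis in which every vector $u$ has the following property. We have $\cC(u)=u$, and there are $u',u_0\in\R^d$ such that, for $|\alpha|,|\alpha'|\le2$,
\begin{equation}\label{eq:sel}
\cC(u_0+\alpha u+\alpha'u')=
\begin{cases}u_0+\alpha u,&|\alpha|>|\alpha'|,\\ u_0+\alpha'u',&|\alpha|<|\alpha'|.\end{cases}
\end{equation}
\end{definition}

\begin{proposition}
\textbf{TopK} with $1\le k<d$, \textbf{Sign} with groups of even size, and \textbf{Rank-$r$} with $r\ge1$ below both matrix dimensions are selective.
\end{proposition}
\begin{proof}
For \textbf{TopK}, take two coordinate vectors $u,u'$, and let $u_0$ equal $3$ on $k-1$ other coordinates and $0$ elsewhere. For \textbf{Rank-$r$}, do the same with matrix entries in distinct rows and columns. For \textbf{Sign}, take $u_0=0$ and orthogonal $\pm1$ vectors $u,u'$ supported on one group. If $|\alpha|>|\alpha'|$, then $\alpha u+\alpha'u'$ has the signs of $\alpha u$, and its mean magnitude on the group is $|\alpha|$. The other case is symmetric.
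\end{proof}

\subsection{Fed-EF Algorithm and Server Rules}

Algorithm~\ref{alg} is the Fed-EF scheme of \citet{lili} with an arbitrary rule at the server. We express messages in units of gradients. Any other fixed scaling can be absorbed into the rule.

\begin{algorithm}[h]
\caption{Fed-EF with a server rule $\Phi$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} learning rates $\eta,\eta_l$; initial model $\theta_1$; errors $e_{1,i}=0$
\For{$t=1,2,\dots$}
\State Sample a uniformly random set $\mathcal M_t$ of $m$ clients; the others keep $e_{t+1,i}=e_{t,i}$
\For{$i\in\mathcal M_t$ in parallel}
\State Take $K$ local SGD steps of size $\eta_l$ from $\theta_t$; let $g_{t,i}$ be the mean of the $K$ gradients
\State Send $c_{t,i}=\cC(g_{t,i}+e_{t,i})$ and set $e_{t+1,i}=g_{t,i}+e_{t,i}-c_{t,i}$
\EndFor
\State Set $c_t=\frac1m\sum_{i\in\mathcal M_t}c_{t,i}$ and $\theta_{t+1}=\theta_t-\eta\,\Phi(c_t,c_{t-1},\dots,c_1,0,0,\dots)$
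\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{stream} is a bounded sequence $z:\Z\to\R^d$. We write $\Phi_t(z)=\Phi(z_t,z_{t-1},\dots)$ and set $c_t=0$ for $t\le0$. The \emph{steady response} of the rule is $\phi(a)=\Phi(a,a,\dots)$. We call $\Phi$ a \emph{descent rule} if $\langle a,\phi(a)\rangle>0$ for all $a\ne0$.

\begin{definition}[Forgetful rule]
A rule is forgetful if $\phi(0)=0$ and, for every $R$, there are weights $\ell_s\ge0$ with $\sum_{s\ge0}(s+1)\ell_s<\infty$ such that all streams bounded by $R$ satisfy
\begin{equation}\label{eq:forget}
\|\Phi_t(z)-\Phi_t(z')\|\le\sum_{s\ge0}\ell_s\|z_{t-s}-z'_{t-s}\|.
\end{equation}
\end{definition}

The current message satisfies \eqref{eq:forget} with geometrically decaying weights. This property is preserved by delays, exponential moving averages and locally Lipschitz maps. Let $m_t$ and $v_t$ be the moving averages of $c_t$ and $c_t^2$ with parameters $\beta_1,\beta_2\in[0,1)$, and let $\epsilon>0$. The following rules are therefore forgetful:
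\begin{itemize}
\item momentum SGD, $m_t$, and its clipped versions;
\item Adam, $m_t/\sqrt{v_t+\epsilon}$, including RMSProp ($\beta_1=0$);
\item \emph{delayed RMSProp}, $c_t/\sqrt{v_{t-1}+\epsilon}$, and its moving average, which underlies ADOPT \citep{adopt};
\item Shampoo \citep{shampoo} with moving averages and a stabilizer, and Muon \citep{muon} with finitely many Newton--Schulz steps applied to $m_t/(\|m_t\|+\epsilon)$.
\end{itemize}
AMSGrad replaces $v_t$ in Adam by $\hat v_t=\max_{\tau\le t}v_\tau$ and is not forgetful.

\begin{definition}[Essentially linear rule]
A rule is essentially linear if there is a matrix $A$ and, for every $R$, a constant $B_R$ such that
\begin{equation}\label{eq:lin}
\Big\|\sum_{t=1}^T\Phi_t(z)-A\sum_{t=1}^Tz_t\Big\|\le B_R
\end{equation}
for all $T$ and all streams bounded by $R$ that vanish for $t\le0$.
\end{definition}

Momentum SGD is essentially linear with $A=I$. For a forgetful rule, applying \eqref{eq:lin} to a stream that is constant for $t\ge1$ gives $\phi(a)=Aa$. Every other rule listed above has a bounded, non-zero steady response. None of them is essentially linear.

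\vspace{0.1in}
\noindent\textbf{An example.} Use \textbf{TopK} with $k=1$, $d=2$, and three clients with constant gradients $(5,2)$, $(-5,0)$ and $(0,-2)$. These sum to zero. The second entries of the messages, however, sum to $-2,-2,4,-2,-2,4,\dots$, a pattern like that of \citet{reddi18}. In the periodic regime, $m_t$ has mean zero. Both $m_t$ and $v_t$ have a strict maximum at the value $4$ and do not increase until the next one. By Chebyshev's sum inequality, the mean of $m_t/\sqrt{v_t+\epsilon}$ is negative. So Adam drifts although the gradient of $f$ is zero. The work in Theorem~\ref{thm:main} is to find such clients for a rule about which nothing is known except that it is forgetful and violates \eqref{eq:lin}.

\section{Theoretical Results}

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta=f(\theta_1)-\inf f$ is finite.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
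Stochastic gradients are conditionally unbiased with variance at most $\sigma^2$. They are drawn independently across clients and independently of the sampling. Also, $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma_g^2$.
\end{assumption}
\begin{assumption}[Bounded gradients]\label{a3}
Every stochastic gradient has norm at most $G$.
\end{assumption}

All of our counterexamples satisfy these assumptions. We do not impose the compression discrepancy condition of \citet{lili}, which asks the averaged message to be contractive, although the example in Theorem~\ref{thm:ams} satisfies it too. We measure convergence by
\[
\err_T=\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2 .
\]
Proofs are in Appendix~\ref{app}.

\subsection{Convergence Without Error Feedback}

Two routine facts show that the failures below are caused by EF.

\begin{proposition}\label{prop:base}
Let Assumptions~\ref{a1} to~\ref{a3} hold and $\eta=T^{-1/2}$.
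(i) If $c_t=\nabla f(\theta_t)$, every forgetful descent rule has $\err_T\to0$.
(ii) If the $c_t$ are uniformly bounded, conditionally unbiased estimates of $\nabla f(\theta_t)$, delayed RMSProp has $\err_T=\mathcal O(T^{-1/2})$.
\end{proposition}

Part (ii) covers gradient noise, client sampling and bounded unbiased quantizers.

\subsection{Classification of Server Optimizers Under Data Heterogeneity}

\begin{Theorem}[Classification]\label{thm:main}
Let $\Phi$ be a forgetful rule.

(i) Suppose $\Phi$ is not essentially linear and $\cC$ is selective. Then there are finitely many smooth convex losses, with a strictly convex and coercive average $f$, such that Algorithm~\ref{alg} with exact gradients and full participation satisfies
\[
f(\theta_t)\to\infty
\]
for every $\theta_1$, $K$, $\eta_l$ and $\eta>0$. The same holds for any non-increasing learning rates with $\sum_t\eta_t=\infty$. Moreover, there is a $\theta_1$ for which $\inf_{\eta>0}\inf_{T\ge1}\err_T>0$.

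(ii) Suppose $\Phi$ is an essentially linear descent rule and $\cC$ is contractive. Under Assumptions~\ref{a1} to~\ref{a3}, for $n\ge2$ and $\eta\le1/(C_AL)$,
\[
\err_T\le C_A\Big(\frac{\Delta}{\eta T}+L\eta V+L^2\eta^2D^2+L^2\eta_l^2(K-1)^2G^2\Big).
\]
Here $C_A$ depends only on $A$, and
\[
V=\frac{\sigma^2}{Km}+\frac{(n-m)\sigma_g^2}{m(n-1)},\qquad
D=B_R+\|A\|\,\frac nm\,\frac{qG}{1-q},\qquad R=\frac{1+q}{1-q}\,G .
\]
\end{Theorem}

With $m=n$, $\eta=\sqrt{Kn/T}$ and $\eta_l=1/(K\sqrt T)$, part (ii) gives the asymptotic rate $\mathcal O(1/\sqrt{TKn})$. This part is the usual virtual-iterate argument. The new content is its converse, part (i).

\begin{Corollary}\label{cor}
Fix a selective compressor. A forgetful descent rule can be given learning rates with $\err_T\to0$ on every problem satisfying Assumptions~\ref{a1} to~\ref{a3} if and only if it is essentially linear. Every forgetful rule with a nonlinear steady response diverges on some convex problem. This includes clipping, Adam, delayed RMSProp, Shampoo and Muon, for every fixed choice of their hyper-parameters.
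\end{Corollary}

\begin{remark}
The bias correction of Adam changes the updates by a uniformly summable sequence, so it does not affect the proof of divergence.
\end{remark}

\noindent\textbf{Discussion.} Delayed RMSProp converges with unbiased quantization and diverges with EF. The two ways of handling compression therefore admit different sets of optimizers. The proof explains why. EF postpones part of a gradient to a later round, and heterogeneous clients can arrange for this to happen after any prescribed history. A convergent rule must then have a total response that is unchanged by such a postponement. Only essentially linear rules have this property.

\vspace{0.1in}
\noindent\textbf{Comparison with prior results.} Theorem~\ref{thm:main} concerns a fixed forgetful rule, and this leaves three ways out. One can make the rule linear in the limit, by shrinking the messages relative to $\sqrt\epsilon$ as $T$ grows. One can stop forgetting, by a running maximum or by freezing. Or one can let the memory grow with $T$. \citet{lili} use the first two, and \citet{tang} use the second. Section~\ref{sec:long} examines the price of the second and third.

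\subsection{Analysis Under Partial Client Participation}

The clients in Theorem~\ref{thm:main} run in lockstep, which random sampling prevents. We now show that sampling creates an obstruction of its own. Consider a \emph{coordinate-wise} rule, which applies one scalar forgetful rule $\Phi$ to every coordinate. For a finitely supported law $\nu$ on $\R$, let $\Gamma(\nu)$ be the expectation of $\Phi$ on an i.i.d.\ stream with law $\nu$. We call the rule \emph{unbiased} if $\Gamma(\nu)=0$ for all centered $\nu$. A rule without this property drifts even under ordinary gradient noise. For centered $\nu$, define
\[
\gain(\nu)=\frac{d}{d\tau}\,\Gamma\big((1-\tau)\nu+\tau\delta_1\big)\Big|_{\tau=0+},
\]
where $\delta_x$ is a point mass. The proof shows that the derivative exists. The gain is the effective learning rate for a small gradient in noise $\nu$. Let $\mu^{[m]}$ denote the law of the average of $m$ independent draws from $\mu$.

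\begin{Theorem}[Partial participation]\label{thm:pp}
Let $\Phi$ be coordinate-wise, forgetful and unbiased, and fix $m\ge1$. Suppose $\gain(\mu^{[m]})\ne\gain(\delta_0)$ for some centered, finitely supported $\mu$. Use \textbf{TopK} with $k<d$, and $K=1$. Then for every sufficiently large $n$ there is a convex problem on which $f(\theta_t)\to\infty$ almost surely, for every $\eta>0$ and $\theta_1$.
\end{Theorem}

For delayed RMSProp, $\Gamma(\nu)$ is the mean of $\nu$ times $\E(v_t+\epsilon)^{-1/2}$. The rule is thus unbiased, and any noise lowers its gain. So Theorem~\ref{thm:pp} applies for every $m$, while the uncompressed method converges by Proposition~\ref{prop:base}.

\vspace{0.1in}
\noindent\textbf{Effect of stale error compensation.} A client that has just emptied its buffer will send less on its next visit. Its message therefore changes both the preconditioner and the conditional mean of later messages. The proof shows that the product of these two effects is a drift proportional to a derivative of the gain. \citet{lili} associate staleness with slower convergence. For these rules it prevents convergence.

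\subsection{Server Optimizers with Long Memory}\label{sec:long}

We first compare Fed-EF-AMS, that is, Algorithm~\ref{alg} with AMSGrad, to its uncompressed version on the same problem.

\begin{Theorem}[Fed-EF-AMS]\label{thm:ams}
Fix $\beta_1,\beta_2\in[0,1)$. There are $c,C,\rho_0>0$, depending only on $\beta_1,\beta_2$, such that for every $\rho\in(0,\rho_0]$ there is a convex problem with $d=2$, $m=n=4$ and $K=1$ on which the following hold for all $T$.

(i) Without compression, $\eta=\sqrt{\rho/T}$ and any $\epsilon\le\rho^2$ give $\err_T\le C(\sqrt{\rho/T}+1/T)$.

(ii) With \textbf{TopK} ($k=1$) and EF, every $\eta>0$ and $\epsilon>0$ give $\err_T\ge c\min\{\rho^2,1/\sqrt T\}$.

\noindent The quantities $L,\Delta,\sigma,\sigma_g,G$ are bounded by absolute constants. The compression discrepancy condition of \citet{lili} holds with $q_{\mathcal A}=1/2$.
\end{Theorem}

For fixed $\rho$, the number of rounds grows by a factor $\Omega(1/\rho)$, however small the target error. Taking $\rho$ of order $\varepsilon$, reaching $\err_T\le\varepsilon^2$ takes $\mathcal O(\varepsilon^{-3})$ rounds without compression and $\Omega(\varepsilon^{-4})$ with it. The latter is the worst-case complexity of SGD. Equal worst-case upper bounds thus do not mean that compression is free for AMSGrad.

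Our last result assumes neither continuity, time invariance nor forgetting. It concerns a property that normalized methods are designed to have: they move at full speed along a small but persistent gradient. Let $\Phi_t\in[-1,1]^d$ be any function of $t$ and of $c_1,\dots,c_t$. We say it has \emph{reaction time} $H$ at level $a>0$, with speed $\lambda\in(0,1]$, if $\Phi_{t,j}\ge\lambda$ whenever the $j$-th entries of the last $H$ messages all lie in $[a,3a]$. We require this only on streams with $\|c_\tau\|_1\le Gd/k$.

\begin{Theorem}[Reaction time and accuracy]\label{thm:react}
Use \textbf{TopK} with $2k\le d$, and $K=1$. Consider problems whose stochastic gradients have $\ell_1$ norm at most $G$.

(i) Suppose a rule has reaction time $H$ and speed $\lambda$ at a level $a\le G\min\{\frac1{5d},\frac{\lambda}{24kH}\}$. Then there is a convex problem, with exact gradients and full participation, on which $f(\theta_t)\to\infty$ and $\lim_t\|\nabla f(\theta_t)\|_1\ge ad/4$ for every $\eta>0$.

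(ii) Let $\Phi_t=\sign(c_{t-H+1}+\dots+c_t)$ for $t\ge H$, and $\Phi_t=0$ earlier. This rule has reaction time $H$ and speed $1$ at every level. Suppose $\|\nabla f(x)-\nabla f(y)\|_1\le\Lambda\|x-y\|_\infty$, and entry $j$ of $\frac1m\sum_{i\in\mathcal M_t}g_{t,i}$ has conditional variance at most $\varsigma_j^2$. Then
\[
\frac1T\sum_{t=H}^{H+T-1}\E\|\nabla f(\theta_t)\|_1\le\frac\Delta{\eta T}+\Lambda\eta H+\frac{2\|\varsigma\|_1}{\sqrt H}+\frac nm\cdot\frac{4Gd}{kH}.
\]
\end{Theorem}

\noindent\textbf{Discussion.} Consider rules with constant speed and reaction time $H$ at all levels. With exact gradients and full participation, their best worst-case error floor is $\Theta(G\min\{1,d/(kH)\})$. Accuracy $\varepsilon\ll G$ thus requires $H=\Omega(Gd/(k\varepsilon))$. The sign of a moving average reacts in time $\mathcal O(\log(1/a))$, so part (i) extends the divergence in Corollary~\ref{cor} to this discontinuous rule. Conversely, for $\varepsilon\le G$, tuning $H$ and $\eta$ in part (ii) reaches accuracy $\varepsilon$ after
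\[
\mathcal O\Big(1+\frac{\Lambda\Delta\|\varsigma\|_1^2}{\varepsilon^4}+\frac{nd}{mk}\cdot\frac{\Lambda\Delta G}{\varepsilon^3}\Big)
\]
updates. The leading term is that of uncompressed sign descent \citep{bernstein}. So a nonlinear rule can keep its advantage if it averages the messages first, over a window that grows with the accuracy sought.

\section{Conclusion}

We classified the forgetful descent rules that converge with error feedback. They are the rules that equal SGD with a constant preconditioner, up to a bounded displacement. A related obstruction holds under random client sampling. Long memory offers a way out, and we quantified its price for AMSGrad and for all rules with bounded updates and a given reaction time.

Some cases remain open. Theorem~\ref{thm:main}(i) does not cover every contractive compressor. For example, we have not treated \textbf{Sign} with groups of odd size or the heavy-Sign operator of \citet{lili}. The number of clients and the size of the drift depend on the rule. Theorem~\ref{thm:pp} gives a necessary condition for coordinate-wise rules, and a full classification under random sampling is not known.

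\appendix
\section{Proof of Theoretical Results}\label{app}

Throughout, $h(y)=\sqrt{1+y^2}$, so that $|h'|\le1$ and $0<h''\le1$. We put $\bar g_t=\frac1m\sum_{i\in\mathcal M_t}g_{t,i}$ and $\bar e_t=\frac1m\sum_{i=1}^ne_{t,i}$. The error update and an induction give
\begin{equation}\label{eq:ef}
c_t=\bar g_t+\bar e_t-\bar e_{t+1},\qquad \|e_{t,i}\|\le\frac{qG}{1-q},\qquad\|c_t\|\le\frac{1+q}{1-q}\,G.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: Classification}

Let $\cP$ be the linear span of the streams
\[
t\mapsto[P\mid t]\,x\qquad\text{and}\qquad t\mapsto[P\mid t-1]\,x,
\]
over integers $P\ge1$ and vectors $x\in\R^d$. Its elements are periodic. Let $\cP_0$ be the subspace of those with mean zero. For periodic $z$, the sequence $\Phi_t(z)$ is periodic, and we denote its mean by $\bar\Phi(z)$.

\vspace{0.1in}
\noindent\textbf{Part (i): the problem.} By Lemma~\ref{lem:rigid} below, some $z\in\cP_0$ has $\bar\Phi(z)\neq0$. Write $\bar\Phi(z)=2\kappa\omega$ with $\kappa>0$ and $\|\omega\|=1$. Lemma~\ref{lem:real} provides vectors $b_1,\dots,b_N$ with sum zero for this $z$. Let $u_1,\dots,u_d$ be the basis in Definition~\ref{def:sel}. Set $n=N+d$ and use the losses
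\[
n\langle b_i,\theta\rangle\quad(i\le N),\qquad n\rho\,h(\langle u_j,\theta\rangle)\quad(j\le d).
\]
Then $f(\theta)=\rho\sum_jh(\langle u_j,\theta\rangle)$ is strictly convex and coercive, with minimizer $0$.

For any $K$ and $\eta_l$, the first $N$ clients have constant updates. By homogeneity of $\cC$, they contribute to $c_t$ a fixed stream $w$, with $w_t=z_t$ for $t\ge2$. The update of client $N+j$ is a multiple of $u_j$ and is sent exactly. Hence $\|c_t-w_t\|\le\rho\sum_j\|u_j\|$. Take the weights $\ell_s$ for $R=1+\sup_t\|w_t\|$. Choose $\rho>0$ so small that $\rho\sum_j\|u_j\|\le\min\{1,\kappa/\sum_s\ell_s\}$.

\vspace{0.1in}
\noindent\textbf{Part (i): divergence.} By \eqref{eq:forget}, for $t\ge1$,
\[
\|\Phi_t(c)-\Phi_t(z)\|\le\kappa+2R\sum_{s\ge t-1}\ell_s .
\]
The last term is summable over $t$, and $\langle\omega,\Phi_t(z)\rangle$ is periodic with mean $2\kappa$. So there is a constant $C$, independent of $\theta_1$ and of the learning rates, with $\sum_{\tau=1}^t\langle\omega,\Phi_\tau(c)\rangle\ge\kappa t-C$ for all $t$. For non-increasing learning rates, summation by parts gives
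\[
\langle\omega,\theta_1-\theta_{t+1}\rangle\ge\kappa\sum_{\tau=1}^t\eta_\tau-C\eta_1 .
\]
If $\sum_\tau\eta_\tau=\infty$, then $\|\theta_t\|\to\infty$ and $f(\theta_t)\to\infty$.

Now let $\eta$ be constant and $\theta_1=-\omega$. Then $\|\theta_{t+1}\|\ge1$ for $t=0$ and for all $t\ge C/\kappa$. By convexity, $\|\nabla f(\theta)\|\ge c_0$ for some $c_0>0$ whenever $\|\theta\|\ge1$. Hence $\err_T\ge c_0^2/(1+C/\kappa)$ for all $\eta$ and $T$.

\vspace{0.1in}
\noindent\textbf{Part (ii).} Since $\phi(a)=Aa$ and $\Phi$ is a descent rule, $\langle a,Aa\rangle\ge\lambda\|a\|^2$ for some $\lambda>0$. Define the virtual iterate $x_t=\theta_1-\eta A\sum_{\tau<t}\bar g_\tau$. By \eqref{eq:lin} and \eqref{eq:ef}, $\|x_t-\theta_t\|\le\eta D$. Local gradients are taken within distance $\eta_l(K-1)G$ of $\theta_t$. Therefore
\[
\bar g_t=\nabla f(x_t)+\xi_t+r_t,\qquad\|r_t\|\le\delta:=L\eta D+L\eta_l(K-1)G,
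\]
where $\xi_t$ collects the gradient noise and the sampling noise. Given the past, $\xi_t$ has mean zero and second moment at most $V$. Write $N_t=\|\nabla f(x_t)\|$. Smoothness gives
\[
\E f(x_{t+1})\le\E\Big[f(x_t)-\eta\lambda N_t^2+\eta\|A\|\delta N_t+\tfrac32L\eta^2\|A\|^2\big(N_t^2+\delta^2+V\big)\Big].
\]
Use $\|A\|\delta N_t\le\lambda N_t^2/4+\|A\|^2\delta^2/\lambda$, take $\eta\le\lambda/(6L\|A\|^2)$, and sum over $t$:
\[
\frac{\lambda}{2T}\sum_{t=1}^T\E N_t^2\le\frac{\Delta}{\eta T}+\Big(\frac{\|A\|^2}{\lambda}+\frac\lambda4\Big)\delta^2+\frac32L\eta\|A\|^2V .
\]
The claim follows from $\|\nabla f(\theta_t)\|^2\le2N_t^2+2\delta^2$. \qed

\subsection{Intermediate Lemmas}

The first lemma shows that EF clients can produce every stream in $\cP_0$.

\begin{Lemma}\label{lem:real}
Let $\cC$ be selective and $z\in\cP_0$. There are $b_1,\dots,b_N$ with $\sum_ib_i=0$ and the following property. If client $i$ starts with zero error and has update $b_i$ in every round, then $\sum_ic_{t,i}=z_t$ for all $t\ge2$.
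\end{Lemma}
\begin{proof}
Let $\mathcal W$ be the set of periodic streams that agree, for $t\ge2$, with the sum of the messages of finitely many clients with constant updates. By homogeneity of $\cC$, it is a linear space. It contains all constant streams, because $\cC$ fixes a basis.

Take $u,u',u_0$ as in \eqref{eq:sel} and $P\ge2$. Consider the update $u_0+u+\alpha u'$ with $\alpha=\pm1/(P-\frac12)$. Note that $(P-1)|\alpha|<1<P|\alpha|\le2$. In rounds $1,\dots,P-1$ the client sends $u_0+u$, and its $u'$ component accumulates. In round $P$ it sends $u_0+P\alpha u'$ and stores $u$. In round $P+1$ it sends $u_0+2u$ and stores $\alpha u'$, which is the error it had after round $1$. So for $t\ge2$ its message is
\[
u_0+\big(1-[P\mid t]+[P\mid t-1]\big)u+P\alpha\,[P\mid t]\,u' .
\]
Adding and subtracting the streams for the two signs of $\alpha$ shows that $([P\mid t-1]-[P\mid t])u$ and $[P\mid t]u'$ lie in $\mathcal W$. Condition \eqref{eq:sel} is symmetric in $u$ and $u'$, so $[P\mid t]u\in\mathcal W$ as well. As $u$ ranges over a basis, we get $\cP\subseteq\mathcal W$. Finally, errors are bounded, so the messages of client $i$ have long-run mean $b_i$. Hence $\sum_ib_i$ is the mean of $z$, which is zero.
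\end{proof}

The second lemma shows that, near time $0$, streams in $\cP_0$ can imitate any finite pattern. Let $\imp_j$ be the scalar sequence $t\mapsto[t=j]$.

\begin{Lemma}\label{lem:dense}
Every finitely supported stream is the pointwise limit of a uniformly bounded sequence in $\cP_0$.
\end{Lemma}
\begin{proof}
Such limits form a linear space $\mathcal L$. Fix $x\in\R^d$ and $j\ge1$, and let $N=M!$ with $M\to\infty$. With $\mu$ the M\"obius function,
\[
[\gcd(t,N)=j]=\sum_{l\mid N/j}\mu(l)\,[jl\mid t],
\]
so this sequence times $x$ lies in $\cP$. For fixed $t\ne0$ we eventually have $\gcd(t,N)=|t|$, while $\gcd(0,N)=N$. The sequence therefore tends pointwise to $\imp_j+\imp_{-j}$. Its mean is at most the product of $1-1/p$ over primes $j<p\le M$, which tends to zero. Subtracting the mean gives $(\imp_j+\imp_{-j})x\in\mathcal L$. Likewise, $[N\mid t]-1/N$ gives $\imp_0x\in\mathcal L$.

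Replacing $t$ by $t-1$ shows that $\imp_1x$ and $(\imp_{1+j}+\imp_{1-j})x$ lie in $\mathcal L$. The set $\{j\in\Z:\imp_jx\in\mathcal L\}$ thus contains $0$ and $1$, and it is closed under $j\mapsto-j$ and $j\mapsto2-j$. These two reflections generate the translations by $\pm2$, so the set is $\Z$.
\end{proof}

\begin{Lemma}\label{lem:rigid}
If $\Phi$ is forgetful and $\bar\Phi(z)=0$ for all $z\in\cP_0$, then $\Phi$ is essentially linear.
\end{Lemma}
\begin{proof}
In each step, the weights $\ell_s$ are taken for a common bound on the streams involved. Fix $x\in\R^d$. Adding $\zeta=(\imp_1-\imp_0)x$ to a stream postpones the amount $x$ from round $0$ to round $1$. The total effect on the updates is
\[
J(z)=\sum_{t\ge0}\big(\Phi_t(z+\zeta)-\Phi_t(z)\big).
\]
The $t$-th term has norm at most $(\ell_t+\ell_{t-1})\|x\|$, with $\ell_{-1}=0$. By \eqref{eq:forget} and dominated convergence, $J$ is continuous under uniformly bounded pointwise convergence.

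\emph{Step 1: postponing has no effect.} Let $z\in\cP_0$, and let $N\ge2$ be a multiple of its period. The stream $\zeta^N_t=([N\mid t-1]-[N\mid t])x$ lies in $\cP_0$. By hypothesis,
\[
\sum_{t=0}^{N-1}\big(\Phi_t(z+\zeta^N)-\Phi_t(z)\big)=0 .
\]
Before time $N$, the streams $\zeta^N$ and $\zeta$ differ only at the times $-lN$ and $1-lN$ with $l\ge1$. Replacing $\zeta^N$ by $\zeta$ thus changes the sum by at most $2\|x\|\sum_{s\ge N-1}\ell_s$. Letting $N\to\infty$ gives $J(z)=0$. By Lemma~\ref{lem:dense}, $J(\pi)=0$ for every finitely supported $\pi$.

\emph{Step 2: the total response depends only on the total input.} For finitely supported $\pi$, the series $F(\pi)=\sum_{t\in\Z}\Phi_t(\pi)$ converges absolutely, and $F$ is invariant under time shifts. Step 1 says that $F(\pi+\zeta)=F(\pi)$. The same therefore holds for every shift of $\zeta$ and every $x$. Finitely many such moves carry all of $\pi$ to time $0$. Hence $F(\pi)=A(\sum_t\pi_t)$, where $A(x):=F(\imp_0x)$.

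\emph{Step 3: $A$ is linear.} Consider $\pi=\imp_0x+\imp_Nx'$. For $t<N$ we have $\Phi_t(\pi)=\Phi_t(\imp_0x)$. For $t\ge N$ we have $\|\Phi_t(\pi)-\Phi_t(\imp_Nx')\|\le\ell_t\|x\|$. Letting $N\to\infty$ gives $A(x+x')=A(x)+A(x')$. Since $A$ is also bounded on the unit ball, it is linear.

\emph{Step 4.} Let $z$ be bounded by $R$ and vanish for $t\le0$. Let $\pi$ agree with $z$ up to time $T$ and vanish afterwards. Then
\[
\Big\|\sum_{t=1}^T\Phi_t(z)-A\sum_{t=1}^Tz_t\Big\|=\Big\|\sum_{t>T}\Phi_t(\pi)\Big\|\le R\sum_{t>T}\ \sum_{s\ge t-T}\ell_s=R\sum_ss\,\ell_s .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pp}: Partial Participation}

\noindent\textbf{Derivatives of $\Gamma$.} Let $S$ consist of $0$ and the support of the law in the hypothesis. Let $S'$ consist of $\pm1$ and all averages of $m$ elements of $S$, with repetitions allowed. Take the weights $\ell_s$ for $R=1+\max_{x\in S'}|x|$.

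Let $\nu$ be a law on $S'$, and let $v,v'$ be signed measures on $S'$ of total mass zero. Denote by $I_s[v]$ the integral of $\Phi$ against the product measure with factor $v$ at lag $s$ and $\nu$ at all other lags. Define $I_{s,s'}[v,v']$ in the same way, with two replaced factors. By \eqref{eq:forget}, $I_s=\mathcal O(\ell_s)$ and $I_{s,s'}=\mathcal O(\ell_{\max\{s,s'\}})$, uniformly in $\nu$. If we set the inputs beyond some lag to zero, $\Gamma$ becomes a polynomial whose derivatives are finite sums of such terms, with the same bounds. Each term converges uniformly as the cut-off grows. Since $\sum_s(s+1)\ell_s<\infty$, the function $\Gamma$ is twice continuously differentiable on the simplex, with
\[
\Gamma'(\nu)[v]=\sum_sI_s[v],\qquad\Gamma''(\nu)[v,v']=\sum_{s\ne s'}I_{s,s'}[v,v'] .
\]

\noindent\textbf{A direction of non-zero curvature.} Let $\nu$ be centered. Unbiasedness gives $\Gamma'(\nu)[v']=0$ whenever $v'$ has mean zero, first for $\nu$ of full support and then by continuity. So $\gain(\nu)=\Gamma'(\nu)[v]$ for every $v$ of mean one. The derivative of the gain in a direction $v'$ of mean zero is then $\Gamma''(\nu)[v,v']$.

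For a law $\mu$ on $S$, put $\nu=\mu^{[m]}$. Let $\nu^x$ be the law of the average when one of the $m$ draws is replaced by $x$. For $x\in S\setminus\{0\}$, the measure $v_x=m(\nu^x-\nu^0)/x$ has mean one. It is the derivative of $\mu^{[m]}$ in the direction $(\delta_x-\delta_0)/x$. Differences of these directions span the tangent space of the centered laws on $S$. Along such a difference, $\gain(\mu^{[m]})$ has derivative
\[
\Gamma''\Big[\frac{v_x+v_{x'}}2,\,v_x-v_{x'}\Big]=\frac12\big(\Gamma''[v_x,v_x]-\Gamma''[v_{x'},v_{x'}]\big).
\]
By hypothesis, $\gain(\mu^{[m]})$ is not constant. So we can fix a centered $\mu$ with full support on $S$, and $x\in S\setminus\{0\}$, such that
\begin{equation}\label{eq:curv}
\Gamma''(\nu)[v,v]\ne0,\qquad v=\nu^x-\nu^0 .
\end{equation}

\noindent\textbf{The problem.} The construction in Lemma~\ref{lem:real} with $P=2$ gives a vector $b$, with first entry $b_1=x/2$, such that a client with loss $\langle b,\theta\rangle$ sends $0,x,0,x,\dots$ in coordinate $1$ on its successive visits. This is client $1$.

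For large $n$, choose laws $\mu_n\to\mu$ with full support on $S$ and mean $-x/(2(n-1))$. Let $y$ denote the first coordinate of $\theta$. Every other client draws $\xi\sim\mu_n$ and returns a stochastic gradient with at most one non-zero entry.
\begin{itemize}
\item If $\xi\ne0$, the entry is $\xi+\rho h'(y)$, in coordinate $1$.
\item If $\xi=0$, the entry is $-(d-1)b_j/((n-1)\mu_n(0))$, in a uniformly random coordinate $j\ge2$.
\end{itemize}
This is unbiased for the convex loss $\rho(1-\mu_n(0))h(y)-\langle b,\theta\rangle/(n-1)$, and \textbf{TopK} sends it exactly. The objective $f$ is a positive multiple of $h(y)$. The first entry of $c_t$ is within $\rho$ of the value $z_t$ that it would have for $\rho=0$.

\vspace{0.1in}
\noindent\textbf{The drift.} Client $1$ is visited independently in each round with probability $p=m/n$. Each visit switches the first entry of its buffer between empty and full. Extend $z$ to a stationary two-sided process by making the state of this entry uniform. Let $\nu_n,v_n$ be the analogues of $\nu,v$ for $\mu_n$. The marginal law $\tilde\nu_n$ of $z_t$ is centered by the choice of $\mu_n$, and it tends to $\nu$.

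Let $Q_l$ be the expectation of $\Phi$ when lags $0,\dots,l$ follow $z$ and the remaining lags are independent draws from $\tilde\nu_n$. Then $Q_0=\Gamma(\tilde\nu_n)=0$, and $Q_l\to\E\Phi_t(z)$ as $l\to\infty$. Put $\chi_l=1$ if the buffer entry is empty after the round at lag $l$, and $\chi_l=-1$ otherwise. Given $\chi_l$ and the inputs at lags below $l$, the input at lag $l$ has law $\tilde\nu_n+\frac p2\chi_lv_n$. Therefore
\[
Q_l-Q_{l-1}=\frac p2\,\E[\chi_l\psi_l].
\]
Here $\psi_l$ is the function of the lags below $l$ obtained by integrating $\Phi$ against $v_n$ at lag $l$ and $\tilde\nu_n$ at larger lags. It satisfies $|\psi_l|\le2R\ell_l$.

Split the expectation by the number of visits of client $1$ at lags below $l$.
\begin{itemize}
\item With no visit, $\chi_l$ is independent of $\psi_l$, and the contribution is zero.
\item A single visit at lag $s$ has probability $p(1-p)^{l-1}$. It sends $0$ if $\chi_l=1$ and $x$ otherwise. The conditional mean of $\chi_l\psi_l$ therefore tends to $-\frac12I_{s,l}[v,v]$ as $n\to\infty$.
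\item Two or more visits have probability at most $(pl)^2$.
\end{itemize}
So $(Q_l-Q_{l-1})/p^2\to-\frac14\sum_{s<l}I_{s,l}[v,v]$. Since at least one visit has probability at most $pl$, we also have $|Q_l-Q_{l-1}|/p^2\le Rl\ell_l$. Dominated convergence gives
\[
\lim_{n\to\infty}\frac{\E\Phi_t(z)}{p^2}=-\frac18\,\Gamma''(\nu)[v,v].
\]
By \eqref{eq:curv}, $\E\Phi_t(z)\ne0$ for all large $n$.

\vspace{0.1in}
\noindent\textbf{Divergence.} The process $z$ is a function of a finite irreducible Markov chain. By the ergodic theorem, the time average of $\Phi_t(z)$ tends to $\E\Phi_t(z)$ almost surely. This remains true conditionally on an initially empty buffer entry, an event of probability $1/2$. By \eqref{eq:forget}, the actual update in coordinate $1$ differs from $\Phi_t(z)$ by at most $\rho\sum_s\ell_s+o(1)$. Choose $\rho\in(0,1]$ with $\rho\sum_s\ell_s<|\E\Phi_t(z)|$. Then the first coordinate of $\theta_t$ grows linearly in absolute value, and $f(\theta_t)\to\infty$. \qed

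\subsection{Proof of Theorem~\ref{thm:ams}: Fed-EF-AMS}

In this subsection, constants depend only on $\beta_1$ and $\beta_2$.

\begin{Lemma}\label{lem:scalar}
Let $g_t=h'(y_t)+\xi_t$, $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ with $m_0=0$, and $y_{t+1}=y_t-\gamma_tm_t$. The $\xi_t$ are either all zero or independent and uniform on $\{\pm2\}$. Suppose $\gamma_t$ is determined by $\xi_1,\dots,\xi_t$, and $C\gamma=\gamma_0\ge\gamma_1\ge\dots\ge\gamma>0$. Put $Y=\frac1T\sum_{t\le T}\E h'(y_t)^2$. Then

(a) $Y\le C'\big((h(y_1)-1)/(\gamma T)+\gamma+1/T\big)$;

(b) in the noisy case, $Y\ge c\min\{1,\gamma\}$ whenever $T\ge4$ and $\gamma T\ge C_0$, for a constant $C_0\ge1$.
\end{Lemma}
\begin{proof}
We have $|g_t|,|m_t|\le3$. Let $\kappa=\beta_1/(1-\beta_1)$ and $x_t=y_t-\kappa\gamma_{t-1}m_{t-1}$. Then $|x_t-y_t|=\mathcal O(\gamma)$ and
\[
x_{t+1}=x_t-\gamma_{t-1}g_t+r_t,\qquad r_t=(\gamma_{t-1}-\gamma_t)(\kappa m_{t-1}+g_t),\qquad\sum_t|r_t|=\mathcal O(\gamma).
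\]
Since $h$ is $1$-Lipschitz and $1$-smooth,
\[
\E h(x_{t+1})\le\E h(x_t)-\gamma\,\E h'(y_t)^2+\mathcal O(\gamma^2)+\E|r_t| .
\]
Summing proves (a).

For (b), note that $|g_t|\ge1$. First let $\gamma\le c_1$, where $c_1$ is a small constant, and put $\chi(x)=1-\cos x$. Within distance $\mathcal O(\gamma)$ of $y_t$ we have $|\chi'|=\mathcal O(|h'(y_t)|+\gamma)$ and $1-\chi''=\chi=\mathcal O(h'(y_t)^2+\gamma^2)$. For $c_1$ small enough, Taylor's formula gives
\[
\E\chi(x_{t+1})\ge\E\chi(x_t)+\gamma^2/4-\mathcal O(\gamma)\,\E h'(y_t)^2-\E|r_t| .
\]
Pick $\tau\in(T/2,T]$ with $\E h'(y_\tau)^2\le2Y$, and sum over $t<\tau$:
\[
\gamma^2T/16\le\mathcal O\big(Y+\gamma^2+\gamma TY+\gamma\big).
\]
For $\gamma T\ge C_0$ with $C_0$ large, this yields $Y\ge c\gamma$.

Now let $\gamma>c_1$. We have $|m_t|+|m_{t-1}|\ge1-\beta_1$. So one of any three consecutive iterates has absolute value at least $\gamma(1-\beta_1)/4$, and $Y\ge c$.
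\end{proof}

\noindent\textbf{The problem.} Write $\theta=(y,w)$, start at $(0,0)$, and let $\rho\le1/4$. Take
\[
f_1=4h(y),\qquad f_2=4h(\rho w-1)-4w,\qquad f_3=3y+2w,\qquad f_4=-3y+2w .
\]
Then $f=h(y)+h(\rho w-1)$. Client $1$ has stochastic gradient $4(h'(y)+\xi,0)$, with $\xi$ uniform on $\{\pm2\}$. The other clients have exact gradients.

\vspace{0.1in}
\noindent\textbf{Without compression.} Here $c_t=(h'(y_t)+\xi_t,\ \rho h'(\rho w_t-1))$. The two entries of $\hat v_t$ lie in $[1-\beta_2,9]$ and $[(1-\beta_2)\rho^2/2,\rho^2]$. Lemma~\ref{lem:scalar}(a) applies to $y_t$ with $\gamma=\Theta(\eta)$, and to $\rho w_t-1$ with $\gamma=\Theta(\eta\rho)$. The second bound enters $\err_T$ with a factor $\rho^2$. So $\err_T=\mathcal O(\eta+\rho/(\eta T)+1/T)$, which proves (i).

\vspace{0.1in}
\noindent\textbf{With compression.} Clients $1$ and $2$ send their gradients exactly. The messages of clients $3$ and $4$ sum to $0$ in odd rounds and to $(0,8)$ in even rounds. Hence
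\[
c_t=\big(h'(y_t)+\xi_t,\ \rho h'(\rho w_t-1)+(-1)^t\big).
\]
We have $\|\bar e_{t+1}\|^2\le1\le\frac14\E\|\bar g_t+\bar e_t\|^2$, which is the compression discrepancy condition with $q_{\mathcal A}=1/2$.

Both entries of $c_t$ have magnitude in $[3/4,3]$. Both step sizes $\eta/\sqrt{\hat v_{t,j}+\epsilon}$ are therefore non-increasing and lie in $[\gamma,4\gamma/\sqrt{1-\beta_2}]$, where $\gamma=\eta/\sqrt{9+\epsilon}$. If $T<4$, the first iterate alone gives $\err_T\ge\rho^2/6$. If $T\ge4$ and $\gamma\ge C_0/\sqrt T$, Lemma~\ref{lem:scalar}(b) gives $\err_T\ge c/\sqrt T$.

It remains to treat $\gamma<C_0/\sqrt T$. The moving average of $(-1)^t$ has partial sums in $[-1,0]$. Summation by parts gives $|w_{t+1}|=\mathcal O(\gamma(\rho t+1))$. If $\rho_0$ is small enough, then $\rho|w_{t+1}|\le1/2$ for $0\le t\le c\sqrt T/\rho^2$. At these iterates $\|\nabla f\|^2\ge\rho^2/5$. So $\err_T\ge\frac{\rho^2}{5T}\min\{T,c\sqrt T/\rho^2\}$, which proves (ii). \qed

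\subsection{Proof of Theorem~\ref{thm:react}: Reaction Time}

\textbf{TopK} satisfies $\|\cC(x)-x\|_1\le(1-k/d)\|x\|_1$. By induction, $\|e_{t,i}\|_1\le G(d/k-1)$, and so $\|c_t\|_1\le Gd/k$.

\vspace{0.1in}
\noindent\textbf{Part (i).} Put $r=\lfloor d/(2k)\rfloor$, so that $d/4\le rk\le d/2$. Put $b=G/(2rk)\ge5a$. Choose disjoint sets $\mathcal J,\mathcal J'$ of $rk$ coordinates each, and split $\mathcal J$ into $r$ blocks of size $k$. Write $\theta^{(j)}$ for coordinate $j$. There are $n=3r$ clients.
\begin{itemize}
\item For each block, one client has loss $na\sum_{j\in\text{block}}\big(2\theta^{(j)}+h(\theta^{(j)})\big)$. Its gradient is $k$-sparse and is sent exactly.
\item The other $2r$ clients have linear losses. Their gradients equal $-3a$ on $\mathcal J$. On $\mathcal J'$ they equal $b$ for half of these clients and $-b$ for the other half. They vanish elsewhere.
\end{itemize}
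All gradients have $\ell_1$ norm at most $G$, and $f=a\sum_{j\in\mathcal J}h(\theta^{(j)})$.

The linear clients all select the same coordinates in each round. In round $t$, let $r'=\min\{r,t\}$. At most $(r'-1)k$ coordinates were sent in the preceding $r'-1$ rounds. So at least $k$ coordinates in $\mathcal J'$ have accumulated magnitude $r'b$ or more. Since $b>3a$, no coordinate of $\mathcal J$ is selected in the first $r$ rounds. Later, $j\in\mathcal J$ is selected only after accumulating for at least $rb/(3a)=G/(6ka)\ge4H/\lambda$ rounds.

In a round where $j$ is not selected, $c_{t,j}=2a+ah'(\theta_t^{(j)})\in[a,3a]$. Hence $\Phi_{\tau,j}\ge\lambda$ in all but at most $H+\lambda t/4$ of the first $t$ rounds, and
\[
\sum_{\tau\le t}\Phi_{\tau,j}\ge\lambda t/2-2H .
\]
Thus $\theta^{(j)}_t\to-\infty$ for all $j\in\mathcal J$. It follows that $f(\theta_t)\to\infty$ and $\|\nabla f(\theta_t)\|_1\to ark\ge ad/4$.

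\vspace{0.1in}
\noindent\textbf{Part (ii).} We follow the analysis of normalized momentum by \citet{cutkosky}. Let $\tilde c_t$ be the average of the last $H$ messages. By \eqref{eq:ef},
\[
\tilde c_t=\frac1H\sum_{\tau=t-H+1}^t\bar g_\tau+\frac{\bar e_{t-H+1}-\bar e_{t+1}}H .
\]
Each round moves $\theta$ by at most $\eta$ in $\ell_\infty$, and $\bar g_\tau-\nabla f(\theta_\tau)$ are martingale differences. Therefore
\[
\E\|\tilde c_t-\nabla f(\theta_t)\|_1\le\frac{\Lambda\eta(H-1)}2+\frac{\|\varsigma\|_1}{\sqrt H}+\frac nm\cdot\frac{2Gd}{kH}.
\]
Smoothness and the inequality $\langle x,\sign(x')\rangle\ge\|x\|_1-2\|x-x'\|_1$ give
\[
f(\theta_{t+1})\le f(\theta_t)-\eta\|\nabla f(\theta_t)\|_1+2\eta\|\tilde c_t-\nabla f(\theta_t)\|_1+\Lambda\eta^2/2 .
\]
Sum over $H\le t<H+T$ and use $\theta_H=\theta_1$. \qed

\subsection{Proof of Proposition~\ref{prop:base}}

(i) The updates are bounded by $G\sum_s\ell_s$, so $\|c_{t-s}-c_t\|=\mathcal O(\eta s)$ for $s<t$. By \eqref{eq:forget}, $\|\Phi_t(c)-\phi(c_t)\|\le\mathcal O(\eta)+G\sum_{s\ge t}\ell_s$. Smoothness then gives
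\[
\frac1T\sum_{t\le T}\langle c_t,\phi(c_t)\rangle\le\frac{\Delta}{\eta T}+\mathcal O(\eta+1/T)\to0 .
\]
The function $\langle a,\phi(a)\rangle$ is continuous and positive away from $0$. So for every $\varepsilon>0$ there is $C_\varepsilon$ with $\|a\|^2\le\varepsilon+C_\varepsilon\langle a,\phi(a)\rangle$ for all $\|a\|\le G$. Hence $\err_T\to0$.

(ii) Let $\|c_t\|\le R$. The entries of $v_{t-1}$ lie in $[0,R^2]$ and are determined by the past. So
\[
\E f(\theta_{t+1})\le\E f(\theta_t)-\frac{\eta\,\E\|\nabla f(\theta_t)\|^2}{\sqrt{R^2+\epsilon}}+\frac{L\eta^2R^2}{2\epsilon},
\]
and summing over $t$ proves the claim. \qed

\end{document}
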